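\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\ii}{{\rm i}}

\begin{document}

\title{Volatility of volatility estimation:\\
a short proof and a correction of the central limit theorem\\
for the Fourier estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stable central limit theorem, with rate $n^{1/4}$, for the bias-corrected Fourier estimator of the integrated volatility of volatility of Toscano, Livieri, Mancino and Marmi. The estimator is reduced to a quadratic form in two martingales, whose brackets are found by conditioning on the recent past. The proof shows that the original statement needs to be amended. The estimator has a bias proportional to the squared change of the volatility over the window, and one constant in the asymptotic variance is $8/15$ instead of $16/15$. We obtain the exact limit law, under weaker conditions on the coefficients, and remove the bias with a term computed from the data.
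\end{abstract}

\noindent{\bf Keywords:} volatility of volatility, Fourier estimator, stable convergence, boundary effects.

\noindent{\bf JEL Classification:} C14, C58.

\section{Introduction}

The integrated volatility of volatility is the quadratic variation of a process that cannot be observed. Any estimator of it picks up the error made in recovering the volatility from prices. At the optimal bandwidth this error is as large as the signal, which is why the limit theory is delicate.

Estimators built from increments of the estimated spot volatility converge at the rate $n^{1/4}$, see \cite{Vetter} and \cite[Chapter 8]{ASJ}. Noise and jumps are treated in \cite{LLZ}, and minimax rates in \cite{Liu}. The Fourier method of \cite{MM02,MM09} works instead with the Fourier coefficients of the volatility, and was applied to this problem in \cite{BM,SCM}. The central limit theorem with rate $n^{1/4}$ for the bias-corrected Fourier estimator is the main result, Theorem 3.1, of Toscano, Livieri, Mancino and Marmi \cite{TLMM}. Theirs is the only proof we know of. It expands a quartic form in the returns into multiple It\^o integrals and studies the mutual brackets of nine of them. It also calls on the limit theory of the quarticity estimator \cite{LMM}, on kernel asymptotics from \cite{CG} and on the stable limit theorem of \cite{Jacod}.

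In this paper we avoid that expansion. We first show that the estimated $k$-th coefficient of the differential of the volatility is, up to a boundary term and small remainders, proportional to
\[
X_k=\int_0^{2\pi}e^{-\ii kt}\big(dA(t)+\ii k\Delta^{1/2}dB(t)\big).
\]
Here $\Delta$ is the mesh, $A$ is the martingale part of the volatility and $B$ is an error martingale that does not depend on $k$. It\^o's formula for $|X_k|^2$ then gives both the bias and the fluctuation. All the brackets are evaluated by one device: inside a time integral, a process may be replaced by its conditional expectation given the recent past. Only textbook stochastic calculus and Parseval's identity are used.

The theorem of \cite{TLMM} is not true exactly as printed, so what we prove is its corrected form. If the volatility takes different values at the two ends of the window, the estimator is inconsistent. If the values agree, the printed limit holds once the constant $16/15$ is replaced by $8/15$. Moreover, the de-biasing constant must match the cutting frequencies closely enough, and the restriction to a regular grid, which \cite{TLMM} make in the proof only, cannot be dropped. We justify each amendment by an example. Theorem \ref{main} gives the limit law of the unmodified estimator in every model allowed in \cite{TLMM}. Theorem \ref{corrected} restores the intended conclusion in all these models by an end-point correction.

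Several ideas are borrowed. The starting formula (\ref{ito}) and the plan of identifying a bracket and then checking orthogonality are those of \cite{MM09,TLMM,Jacod}. The aliasing factor $1+2\eta$ is from \cite{CG}. The splitting of a second-order estimator into a signal and an error martingale is used, in the time domain, in \cite{SMZ}. The drift is removed as in \cite{MZ}, and the exponential martingale argument is a continuous-time version of that of \cite{McLeish} and \cite[Chapter 3]{HH}. For the Fourier \emph{spot} volatility estimator, the effect of unequal end values is discussed in \cite{Chen}.

Section \ref{def} sets out the model and the estimators. Section \ref{clt} gives the theorems and compares them with the original statement, and Section \ref{concl} sums up. Appendix A holds the proof, and Appendix B proves the two elementary kernel lemmas that it needs.

\section{The estimators: definition and assumptions}
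\label{def}

We work on the window $[0,2\pi]$ and on a filtered space $(\Omega,{\cal F},({\cal F}_t),P)$ with the usual conditions.

\medskip
(A.I) The log-price $p$ and the volatility $v=\sigma^2$ satisfy
\[
dp(t)=\sigma(t)\,dW_t+b(t)\,dt,\qquad dv(t)=\gamma(t)\,dZ_t+\beta(t)\,dt,
\]
where $W$ and $Z$ are Brownian motions with $d\langle W,Z\rangle_t=\varrho(t)\,dt$.

(A.II) The processes $\sigma,b,\gamma,\beta,\varrho$ are continuous and adapted, and $\sigma>0$.

\medskip
In \cite{TLMM} it is further assumed that $\varrho$ is constant, that $\gamma$ is a positive It\^o semimartingale, and that the coefficients have moments of all orders. We need none of this.

The price is observed at the times $t_j=j\Delta$, $0\le j\le n$, where $\Delta:=2\pi/n$ is the mesh called $\rho(n)$ in \cite{TLMM}. With $\delta_j:=p(t_{j+1})-p(t_j)$, let
\[
c_k(dp_n):=\frac1{2\pi}\sum_{j=0}^{n-1}e^{-\ii kt_j}\delta_j,\qquad
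c_k(v_{n,N}):=\frac{2\pi}{2N+1}\sum_{|s|\le N}c_s(dp_n)c_{k-s}(dp_n).
\]
The Fej\'er weights $w_k:=\frac1{M+1}\big(1-\frac{|k|}{M+1}\big)$, $|k|\le M$, satisfy $\sum w_k=1$ and $\sum w_kk^2=M(M+2)/6$. The estimator of \cite{TLMM} is
\begin{equation}\label{est}
\widehat\gamma^2_{n,N,M}:=2\pi\sum_{|k|\le M}w_kk^2|c_k(v_{n,N})|^2-K\widehat\sigma^4_{n,N,M},\qquad
\widehat\sigma^4_{n,N,M}:=2\pi\sum_{|k|\le M}|c_k(v_{n,N})|^2 .
\end{equation}
The cutting frequencies are such that
\begin{equation}\label{freq}
N\Delta\to c_N\in(0,\infty),\qquad M\Delta^{1/2}\to c_M\in(0,\infty).
\end{equation}
Let $\eta(a):=\{a\}(1-\{a\})/(2a^2)$, where $\{a\}$ is the fractional part of $a$, and put
\[
\kappa:=1+2\eta\Big(\frac{c_N}{\pi}\Big),\qquad
\kappa_n:=1+2\eta\Big(\frac{2N+1}{n}\Big),\qquad
K_n:=\frac{M(M+2)}{3n}\,\kappa_n .
\]
Since $\eta$ is locally Lipschitz, $\kappa_n\to\kappa$. The de-biasing constant of \cite{TLMM} is $K=c_M^2\kappa/(6\pi)=\lim K_n$. With their choice $N=[c_N/\Delta]$ and $M=[c_M\Delta^{-1/2}]$, it satisfies $K-K_n=O(\Delta^{1/2})$.

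Finally, we introduce the end-point gap and an estimator of it:
\[
J:=v(2\pi)-v(0),\qquad \widehat J_{n,N,M}:=-2\pi\sum_{|k|\le M}w_k\,\ii k\,c_k(v_{n,N}).
\]

\section{Central Limit Theorems}
\label{clt}

The asymptotic variances are expressed through the processes
\[
\Lambda:=\frac{4}{3c_M}\gamma^4+\frac{16}{105}c_M^3\kappa^2\sigma^8+\frac{8}{15}c_M\kappa\,\gamma^2\sigma^4,
\qquad
\Lambda_\partial:=\frac{4}{3c_M}\gamma^2+\frac{4}{15}c_M\kappa\,\sigma^4 .
\]

\begin{Theorem}\label{main}
Assume (A.I), (A.II) and (\ref{freq}), and let $K-K_n=o(\Delta^{1/4})$. Then, stably in law,
\[
\Delta^{-1/4}\Big(\widehat\gamma^2_{n,N,M}-\frac1{2\pi}\int_0^{2\pi}\gamma^2dt-\frac{J^2}{2\pi}\Big)
\to{\cal N}\Big(0,\ \frac1{2\pi}\int_0^{2\pi}\Lambda\,dt+\frac{J^2}{2\pi}\big(\Lambda_\partial(0)+\Lambda_\partial(2\pi)\big)\Big).
\]
For an arbitrary bounded sequence $K$, the same holds after $(K_n-K)\int_0^{2\pi}\sigma^4dt$ is subtracted inside the parentheses on the left.
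\end{Theorem}

When $J=0$, this is Theorem 3.1 of \cite{TLMM} with $8/15$ in place of $16/15$. The next result gives the same limit whatever the value of $J$.

\begin{Theorem}\label{corrected}
Assume (A.I), (A.II) and (\ref{freq}), and let $K-K_n=o(\Delta^{1/4})$. Then, stably in law,
\[
\Delta^{-1/4}\Big(\widehat\gamma^2_{n,N,M}-\frac{\widehat J^{\,2}_{n,N,M}}{2\pi}-\frac1{2\pi}\int_0^{2\pi}\gamma^2dt\Big)
\to{\cal N}\Big(0,\ \frac1{2\pi}\int_0^{2\pi}\Lambda\,dt\Big).
\]
\end{Theorem}

The following remarks show that every departure from the original statement is forced.

\begin{Remark}[The end points]
Integration by parts gives $\ii k\,c_k(v)=c_k(dv)-J/(2\pi)$. Appendix A of \cite{TLMM} discards $J$ by subtracting a linear function from $v$, but this changes the coefficients $c_k(v)$ that are being estimated. For instance, $v(t)=1+t$ has $\gamma=0$, and yet $k^2|c_k(v)|^2=1$ for all $k\ne0$. The model $v=e^{Z}$, $b=0$ meets all the assumptions of \cite{TLMM} and has $J\neq0$ almost surely. By Theorem \ref{main}, the estimator (\ref{est}) is inconsistent in this model.
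\end{Remark}

\begin{Remark}[The constant $8/15$]\label{const}
The model $v(t)=\exp(\sin(t/2)Z_t)$ has $J=0$ and $\gamma>0$ on $(0,2\pi)$, so it separates $8/15$ from $16/15$. The latter value comes from counting sixteen equal brackets among four mixed terms in Step III of \cite{TLMM}. Asymptotically, two of these terms are integrals against $A$ and two are integrals against $B$. As $A$ and $B$ are asymptotically orthogonal, eight of the brackets vanish. As a check, note that
\[
\Lambda=\frac2{c_M}\int_{-1}^1(1-|x|)^2\big(\gamma^2+2\kappa c_M^2x^2\sigma^4\big)^2dx .
\]
This is the usual form of the variance of a weighted periodogram: twice the integral of the squared weight times the squared spectrum.
\end{Remark}

\begin{Remark}[The constant $K$ and the grid]
Consider again the model of Remark \ref{const}, with $K=c_M^2\kappa/(6\pi)$ and $N=[n/2]$. The choice $M=[(c_M+\Delta^{1/8})\Delta^{-1/2}]$ satisfies (\ref{freq}), but $K_n-K$ is of exact order $\Delta^{1/8}$. By the last assertion of Theorem \ref{main}, the normalized error diverges.

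Now take $M=[c_M\Delta^{-1/2}]$ and delete the single observation time $t_1$. In the double sum (\ref{ito}) below, this alters only the terms containing $\delta_1$. Before and after the deletion, they add up to $\delta_1\sum_m a_m\delta_m$ with $\sum|a_m|^2$ bounded, which is $O(\Delta)$ in the notation of Appendix A. For given $N,M,K$, the estimator therefore moves by $O(M\Delta)\to0$. However, the largest gap of the grid doubles. If $c_M$ and $c_N$ are defined through the largest gap, as in \cite{TLMM}, then $c_M^2$ doubles and $\kappa$ stays equal to $1$. The prescribed $K$ doubles, and consistency is lost. Thus the theorem does not extend to arbitrary grids.
\end{Remark}

\section{Conclusions}
\label{concl}

Once the estimated Fourier coefficients are written in terms of two martingales, the limit law of the Fourier estimator of the volatility of volatility follows from conditional first and second moments. The rate $n^{1/4}$ announced in \cite{TLMM} is confirmed, and continuity of $\gamma$ is enough for it. Unless the volatility returns to its initial value, the term $\widehat J^{\,2}_{n,N,M}/(2\pi)$ has to be subtracted. This requires no new Fourier coefficients and no new tuning parameter.

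\section{Appendix A: proofs}

The two theorems are proved together. We begin with a standard reduction, some notation and the averaging lemma.

\begin{Remark}[Reduction]
We may suppose that $\sigma,1/\sigma,b,\gamma,\beta$ are bounded. Indeed, for $L>1$ let
\[
\zeta(t):=1\wedge\Big(L+1-\sup_{s\le t}\big(\sigma+\sigma^{-1}+|b|+|\gamma|+|\beta|\big)(s)\Big)^+ .
\]
Replace $b$ by $\zeta b$, and $v(t)$ by
\[
1-\zeta(0)+\zeta(0)v(0)+\int_0^t\zeta\,dv=1-\zeta(0)+\zeta(t)v(t)+\int_0^tv\,d(-\zeta),
\]
which is a convex combination of numbers in $[(L+1)^{-2},(L+1)^2]$. The new model has bounded continuous coefficients. It agrees with the old one on $\{\zeta(2\pi)=1\}$, whose probability tends to $1$ as $L\to\infty$.

Next, stable convergence is preserved under an equivalent change of measure. By Girsanov's theorem we may therefore take $b=0$. The drift of $v$ becomes $\beta-\varrho\gamma b/\sigma$, which is still bounded.
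\end{Remark}

\begin{Remark}[Notation]
Integrals without limits run over $[0,2\pi]$, sums without limits run over $|k|\le M$, and brackets without a time index are taken at $2\pi$. Processes and filtration are constant before time $0$, and $E_s:=E[\,\cdot\,|{\cal F}_s]$. We take $n$ large, and $C$ is a constant that may vary. We put $x_k:=k\Delta^{1/2}$, which is bounded, and use two lags:
\[
\ell:=\Delta^{2/3},\qquad h:=\Delta^{1/3},\qquad\text{so that}\qquad\Delta\ll\ell\ll1/M\ll h\ll1 .
\]
We write $Y=O(a_n)$ if $\|Y\|_q\le C_qa_n$ for every finite $q$, uniformly in the time variables and in $|k|\le M$. The symbol $o(a_n)$ is defined likewise, and $o_1(a_n)$ refers to $q=1$ only. Stochastic integrals are bounded with H\"older's inequality and the Burkholder--Davis--Gundy inequality, in the form
\begin{equation}\label{bdg}
\Big\|\int\theta\,dW\Big\|_q+\Big\|\int\theta\,dZ\Big\|_q\le C_q\Big(\int\|\theta(t)\|_q^2\,dt\Big)^{1/2},\qquad q\ge2 .
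\end{equation}
In particular, $v(t)-v(s)=O(|t-s|^{1/2})$. The letter $\psi$ stands for any bounded continuous adapted process not depending on $n$. By dominated convergence, $\psi(t)-\psi(s)=o(1)$ for $|t-s|\le h$.
\end{Remark}

\begin{Lemma}\label{avg}
For every progressive process $\theta$ and every $\varepsilon>0$,
\[
\Big\|\int\big(\theta(t)-E_{t-\varepsilon}\theta(t)\big)dt\Big\|_2^2\le2\varepsilon\int\|\theta(t)\|_2^2\,dt .
\]
\end{Lemma}
\begin{proof}
The values of the integrand at $s$ and $t$ are orthogonal if $|t-s|>\varepsilon$. Otherwise their inner product has modulus at most $(\|\theta(s)\|_2^2+\|\theta(t)\|_2^2)/2$.
\end{proof}

\subsection{Preliminary decomposition}

Let $\varphi(t):=\Delta[t/\Delta]$ and $D(t,s):=D_N(\varphi(t)-\varphi(s))$, where $D_N(x):=\frac1{2N+1}\sum_{|m|\le N}e^{\ii mx}$. Put $\widehat v_k:=2\pi c_k(v_{n,N})$. By It\^o's formula,
\begin{equation}\label{ito}
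\begin{split}
\widehat v_k&=\sum_{j,m=0}^{n-1}e^{-\ii kt_j}D_N(t_j-t_m)\delta_j\delta_m\\
&=\int e^{-\ii k\varphi(t)}v(t)\,dt+\int\!\!\int_0^t\big(e^{-\ii k\varphi(t)}+e^{-\ii k\varphi(s)}\big)D(t,s)\,dp(s)\,dp(t).
\end{split}
\end{equation}

For the first integral, set $e_k(t):=1-\ii k\int_0^te^{-\ii k\varphi(s)}ds$. For $k\neq0$, a geometric sum gives $e_k(t_j)=1-\frac{\ii k\Delta}{1-e^{-\ii k\Delta}}(1-e^{-\ii kt_j})$. Hence $e_k(0)=e_k(2\pi)=1$ and $e_k(t)=e^{-\ii kt}+O(M\Delta)$, also for $k=0$. Integrating by parts,
\begin{equation}\label{parts}
\ii k\int e^{-\ii k\varphi(t)}v(t)\,dt=\int e_k\,dv-J=\int e^{-\ii kt}dv(t)-J+O(\Delta^{1/2}).
\end{equation}

In the double integral, we replace $\varphi(t),\varphi(s)$ by $t,s$ in the exponentials and discard the region $s<t-h$. By (\ref{bdg}) and Lemma \ref{dir}(i), this changes $\ii k\widehat v_k$ by $O(M^2\Delta^{3/2}+M\Delta h^{-1/2})=O(\Delta^{1/3})$. What remains of the double integral is $\Delta^{1/2}\int e^{-\ii kt}(2y+z_k)\,dp$, where $y(t):=y(t,0)$ and, for $0\le u\le h$,
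\[
y(t,u):=\Delta^{-1/2}\int_{t-h}^{t-u}D(t,s)\,dp(s),\qquad
z_k(t):=\Delta^{-1/2}\int_{t-h}^{t}\big(e^{\ii k(t-s)}-1\big)D(t,s)\,dp(s).
\]
Lemma \ref{dir}(i) and the identity $\int_0^\infty\min(k^2u^2,4)u^{-2}du=4|k|$ give
\begin{equation}\label{sizes}
y(t,u)=O\Big(\sqrt{\Delta/(\Delta+u)}\Big),\qquad z_k(t)=O(\Delta^{1/4}).
\end{equation}

Now define the two martingales $dA:=\gamma\,dZ$ and $dB:=2y\,dp$, and set
\[
X_k:=\int e^{-\ii kt}(dA+\ii x_k\,dB)=O(1),\qquad
R_k:=\ii x_k\int e^{-\ii kt}z_k\,dp=O(\Delta^{1/4}).
\]
With $\beta_k:=\int e^{-\ii kt}\beta\,dt$, we have shown that
\begin{equation}\label{lin}
\ii k\widehat v_k=X_k-J+R_k+r_k,\qquad r_k=\beta_k+O(\Delta^{1/3})=O(1).
\end{equation}
The sequence $\|\beta_k\|_2$ is square summable and does not depend on $n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\sum w_k\|r_k\|_2\le C\Delta^{1/3}+CM^{-3/4}+CM^{-1/2}\Big(\sum_{|k|>M^{1/4}}\|\beta_k\|_2^2\Big)^{1/2}=o(\Delta^{1/4}).
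\end{equation}

To expand $|X_k-J|^2$, we introduce the real kernels $g_0,g_1,g_2$ and the processes $\xi_0,\xi_1$:
\[
g_j(u):=\Delta^{-1/4}\sum w_k(\ii x_k)^je^{-\ii ku},\qquad
\xi_j(t):=\int_0^t\big(g_j(t-s)\,dA(s)-g_{j+1}(t-s)\,dB(s)\big).
\]
Let
\[
U:=\int(\xi_0\,dA+\xi_1\,dB),\qquad V:=\int(g_0\,dA+g_1\,dB)=\xi_0(2\pi).
\]
The last equality holds because $g_j(2\pi-s)=(-1)^jg_j(s)$. We use the same letters for these integrals and for the martingales that they terminate. Clearly $\sum w_kX_k=\Delta^{1/4}V$, and It\^o's formula gives
\[
\sum w_k|X_k|^2=\int\gamma^2dt+\frac{\Delta M(M+2)}6\langle B\rangle+2\Delta^{1/4}U .
\]
We take the squared modulus of (\ref{lin}) and sum against $w_k$. Using (\ref{drift}) and $|R_k|^2=O(\Delta^{1/2})$, we obtain
\begin{equation}\label{dec}
\begin{split}
2\pi\widehat\gamma^2_{n,N,M}-\int\gamma^2dt-J^2={}&2\Delta^{1/4}(U-JV)
+\Big(\frac{\Delta M(M+2)}6\langle B\rangle-2\pi K\widehat\sigma^4_{n,N,M}\Big)\\
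&+2\,{\rm Re}\sum w_k(\overline{X_k}-J)R_k+o_1(\Delta^{1/4}).
\end{split}
\end{equation}
Step I evaluates the second term on the right, and Step II shows that the third is negligible. Steps III and IV find the limit of $(U,V)$.

\subsection{Step I. The bias-correction term}

Let $t^*:=(\varphi(t)-\ell)^+$ and $f^*(t):=f(t^*)$. If $f$ is adapted, then $f^*$ is constant on each cell $[t_j,t_{j+1})$ and $f^*(t)$ is ${\cal F}_{t-\ell}$-measurable. Note that $t-t^*\le2\ell$. We call a sequence $f$ of continuous adapted processes \emph{slow} if
\[
\sup_t\|f(t)\|_4\le CM,\qquad\int\|f\|_4\,dt\le C,\qquad\int\|f-f^*\|_4\,dt\to0 .
\]
If $f$ is slow, so is $\psi f$. The next lemma says that, against slow weights, $A$ and $B$ behave as orthogonal martingales with spot variances $\gamma^2$ and $\nu:=2\kappa v^2$.

\begin{Lemma}\label{noise}
We have $\langle B\rangle=2\kappa_n\int v^2dt+o_1(\Delta^{1/4})$. If $f$ is slow and $T\in[0,2\pi]$, then
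\[
\int_0^Tf\,d\langle A,B\rangle=o_1(1),\qquad\int_0^Tf\,d\langle B\rangle=\int_0^Tf\nu\,dt+o_1(1).
\]
\end{Lemma}
\begin{proof}
Let $\theta_1:=y$ and $\theta_2:=y^2-\kappa_nv/2$. Both are $O(1)$, and
\[
d\langle A,B\rangle=2\varrho\gamma\sigma\,\theta_1\,dt,\qquad d\langle B\rangle=2\kappa_nv^2dt+4v\,\theta_2\,dt .
\]
For $t\ge\ell$, the conditional It\^o isometry, (\ref{sizes}) and Lemma \ref{dir}(ii) give
\begin{align*}
E_{t-\ell}\theta_1(t)&=y(t,\ell)=O(\Delta^{1/6}),\\
E_{t-\ell}\theta_2(t)&=y(t,\ell)^2+E_{t-\ell}\Big[\frac1\Delta\int_{t-\ell}^tD(t,s)^2v(s)\,ds-\frac{\kappa_n}2v(t)\Big]=\chi(t)v^*(t)+O(\Delta^{1/3}).
\end{align*}
Here $v(s)$ and $v(t)$ were replaced by $v^*(t)$ at the cost $O(\ell^{1/2})=O(\Delta^{1/3})$, and $\chi(t):=\{t/\Delta\}-1/2$. Write
\[
f\theta_m=(f-f^*)\theta_m+f^*(\theta_m-E_{t-\ell}\theta_m)+f^*E_{t-\ell}\theta_m,\qquad m=1,2 .
\]
Lemma \ref{avg} applies to the middle term. In the last term, $f^*v^*\chi$ integrates to zero over each cell. The cells meeting $[0,\ell]$ and the cell containing $T$ have total length at most $2\ell$, and on them we use the Cauchy--Schwarz inequality. Therefore
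\[
\Big\|\int_0^Tf\theta_m\,dt\Big\|_1\le C\int\|f-f^*\|_4\,dt+C\Big(\ell\int\|f^*\|_4^2\,dt\Big)^{1/2}+C\Delta^{m/6}\int\|f^*\|_4\,dt .
\]
For $f=v$ and $m=2$ the bound is $O(\Delta^{1/3})$, which proves the first claim. For slow $f$ it tends to zero, because $\ell M\to0$. Applied to $\varrho\gamma\sigma f$ and to $vf$, this proves the other two claims.
\end{proof}

A crude bound is enough for the quarticity. Let $v_k:=\int e^{-\ii kt}v\,dt$. Since $\ii kv_k=\int e^{-\ii kt}dv-J$, we have $\|v_k\|_2\le C/(1+|k|)$ for all $k\in\mathbb Z$. By (\ref{ito}) and Lemma \ref{dir}(i), $\widehat v_k-v_k=O(\Delta^{1/2})$ for $|k|\le M$. Parseval's identity gives
\[
\Big\|\widehat\sigma^4_{n,N,M}-\int v^2dt\Big\|_1\le C\sum\Big(\frac{\Delta^{1/2}}{1+|k|}+\Delta\Big)+C\sum_{|k|>M}\frac1{k^2}\le C\Delta^{1/2}\log n .
\]
Together with Lemma \ref{noise}, this shows that
\begin{equation}\label{bias}
\frac{\Delta M(M+2)}6\langle B\rangle-2\pi K\widehat\sigma^4_{n,N,M}=2\pi(K_n-K)\int\sigma^4dt+o_1(\Delta^{1/4}).
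\end{equation}

\subsection{Step II. The remainder}

We prove that
\begin{equation}\label{rem}
\sum w_kR_k=o_1(\Delta^{1/4}),\qquad\sum w_k\overline{X_k}R_k=o_1(\Delta^{1/4}).
\end{equation}
The bound $R_k=O(\Delta^{1/4})$ just fails to give this, so we use cancellation between frequencies.

Let $S$ and $S'$ be real stochastic integrals against $W$ or $Z$, with integrands $O(1)$ and $O(a)$ respectively. Write $S_k:=\int e^{-\ii kt}dS$, and likewise for other martingales. For deterministic $|\lambda_k|\le C$,
\begin{equation}\label{bil}
\sum w_k\lambda_kS'_k=O(a\Delta^{1/4}),\qquad
\sum w_k\lambda_k\big(\overline{S_k}S'_k-\langle S,S'\rangle\big)=O(a\Delta^{1/4}).
\end{equation}
Indeed, with $g(u):=\sum w_k\lambda_ke^{-\ii ku}$, these sums equal
\[
\int g\,dS'\qquad\text{and}\qquad\int\!\!\int_0^tg(t-s)\,dS(s)\,dS'(t)+\int\!\!\int_0^tg(s-t)\,dS'(s)\,dS(t).
\]
Since $\int|g|^2\le C\sum w_k^2\le C/M$, (\ref{bil}) follows from (\ref{bdg}).

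Next we write $R_k$ as a superposition of such terms. From $e^{\ii k(t-s)}-1=\ii k\int_0^{t-s}e^{\ii ku}du$ and the stochastic Fubini theorem, $z_k(t)=\ii k\int_0^he^{\ii ku}y(t,u)\,du$ and
\[
R_k=-x_k^2\int_0^he^{\ii ku}S^u_k\,du,\qquad dS^u(t):=\Delta^{-1/2}y(t,u)\,dp(t).
\]
By (\ref{sizes}), the integrand of $S^u$ is $O(u^{-1/2})$. We apply (\ref{bil}) with $S'=S^u$ and with $S=A$ and $S=B$, and integrate over $u\in[0,h]$. Since $\overline{X_k}=\overline{A_k}-\ii x_k\overline{B_k}$, we get
\[
\sum w_kR_k=O(h^{1/2}\Delta^{1/4}),\qquad
\sum w_k\overline{X_k}R_k=\sum w_k\,\ii x_k\int\vartheta_k\,dt+O(h^{1/2}\Delta^{1/4}),
\]
where the brackets have been collected in $\vartheta_k:=(\varrho\gamma\sigma-2\ii x_kvy)z_k=O(\Delta^{1/4})$.

By Lemma \ref{avg}, it remains to show that $E_{t-h}\vartheta_k(t)=o(\Delta^{1/4})$. Replacing $\varrho\gamma\sigma$ and $v$ by their values at $t-h$ costs $o(\Delta^{1/4})$. Now $E_{t-h}z_k(t)=0$, while the conditional isometry and Lemma \ref{dir}(i) give
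\[
\big|E_{t-h}[y(t)z_k(t)]\big|\le\frac C\Delta\int_0^h|k|u\,\frac{\Delta^2}{(\Delta+u)^2}\,du\le C\Delta^{1/2}\log n .
\]
This proves (\ref{rem}).

\subsection{Step III. Asymptotic variance}

For $j=0,1$, let $\Gamma_j:=G_j\gamma^2+G_{j+1}\nu$, with the constants $G_j$ of Lemma \ref{fej}. We prove that, in $L^1$,
\begin{equation}\label{var}
\langle U\rangle\to\Sigma_U:=\int(\Gamma_0\gamma^2+\Gamma_1\nu)\,dt,\qquad
\langle V\rangle\to\Sigma_V:=\Gamma_0(0)+\Gamma_0(2\pi),\qquad
\langle U,V\rangle\to0 .
\end{equation}

By Lemma \ref{fej}(i) and (\ref{bdg}), $\xi_j=O(1)$. Hence $\|\langle U,V\rangle\|_1\le C\int(|g_0|+|g_1|)\to0$.

Fix $t\in(0,2\pi]$ and let $Q_j(t)$ be the terminal bracket of the martingale $s\mapsto E_s\xi_j(t)$:
\[
Q_j(t)=\int_0^t\Big(g_j^2(t-s)\,d\langle A\rangle_s-2(g_jg_{j+1})(t-s)\,d\langle A,B\rangle_s+g_{j+1}^2(t-s)\,d\langle B\rangle_s\Big).
\]
Each weight $f(s)=(g_ig_j)(t-s)$ is slow. Indeed, by Lemma \ref{fej}(i), $|f|\le CM$, $\int|f|\le C$ and $\int|f-f^*|\le2\ell\int|f'|\le C\ell M$. So Lemma \ref{noise} gives
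\[
Q_j(t)=\int_0^t\big(g_j^2(t-s)\gamma^2(s)+g_{j+1}^2(t-s)\nu(s)\big)ds+o_1(1).
\]
By Lemma \ref{fej}(ii) and the continuity of $\gamma$ and $\nu$, we conclude that $Q_j(t)\to\Gamma_j(t)$ in $L^1$ if $t<2\pi$. For $t=2\pi$ both peaks of the periodic kernel contribute, and $\langle V\rangle=Q_0(2\pi)\to\Sigma_V$.

We turn to $U$. Splitting the integral that defines $\xi_j(t)$ at $t^*$, and using $g_j^2\le CM$ and $\int|g_j'|^2\le CM^2$, we get
\begin{equation}\label{xislow}
\xi_j-\xi_j^*=O\big((\ell M)^{1/2}+\ell M\big)=o(1).
\end{equation}
Thus the products $\xi_i\xi_j$ are slow too, and Lemma \ref{noise} gives
\[
\langle U\rangle=\int(\xi_0^2\gamma^2+\xi_1^2\nu)\,dt+o_1(1).
\]
Fix $t\in(0,2\pi)$. At time $t-h$, the bracket of $s\mapsto E_s\xi_j(t)$ has expectation at most $C\int_h^t(g_j^2+g_{j+1}^2)$, which tends to $0$. Therefore
\begin{equation}\label{cond}
\|E_{t-h}\xi_j(t)\|_2\to0,\qquad\big\|E_{t-h}[\xi_j^2(t)-Q_j(t)]\big\|_1\to0 .
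\end{equation}
Since $\psi$ and $\Gamma_j$ are continuous, it follows that $E_{t-h}[\psi(t)\xi_j^2(t)]\to\psi(t)\Gamma_j(t)$ in $L^1$. By Lemma \ref{avg} and dominated convergence, $\int\psi\xi_j^2\,dt\to\int\psi\Gamma_j\,dt$ in $L^1$. The choices $\psi=\gamma^2$ and $\psi=\nu$ complete the proof of (\ref{var}).

\subsection{Step IV. Orthogonality and stable convergence}

Fix real numbers $a,a'$. The martingale $\Theta:=aU+a'V$ satisfies $d\Theta=\theta\,dZ+\theta'\,dW$, where
\[
\theta:=(a\xi_0+a'g_0)\gamma,\qquad\theta':=2(a\xi_1+a'g_1)\sigma y .
\]
Both integrands are bounded in the Hilbert space ${\cal H}$ of progressive processes in $L^2(dt\otimes dP)$. Moreover,
\begin{equation}\label{orth}
\int\big(\|E_{t-h}\theta(t)\|_1+\|E_{t-h}\theta'(t)\|_1\big)dt\to0 .
\end{equation}
For the terms containing $g_j$, this follows from $\int|g_j|\to0$. For $\xi_0\gamma$, it follows from (\ref{cond}) and the continuity of $\gamma$. For $\xi_1\sigma y$, condition first on ${\cal F}_{t-\ell}$: by (\ref{xislow}) and (\ref{sizes}), the result is $(\xi_1\sigma)^*(t)\,y(t,\ell)+o(1)=o(1)$.

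By (\ref{var}), $\langle\Theta\rangle\to\Sigma:=a^2\Sigma_U+a'^2\Sigma_V$, and $\Sigma$ is bounded by a constant $c$. Put
\[
\tau:=\inf\{t:\langle\Theta\rangle_t\ge c+1\}\wedge2\pi,\qquad
{\cal E}(t):=\exp\Big(\ii\Theta(t\wedge\tau)+\frac12\langle\Theta\rangle_{t\wedge\tau}\Big),\qquad H:={\cal E}1_{[0,\tau]} .
\]
Then $P(\tau=2\pi)\to1$, and ${\cal E}$ is a martingale bounded uniformly in $n$. Its increments are orthogonal, so $\int\|H(t)-H(t-h)\|_2^2\,dt\le Ch$. With (\ref{orth}), this gives, for every $\psi$,
\[
E\int\psi H\theta\,dt=E\int(\psi H)(t-h)\,E_{t-h}\theta(t)\,dt+o(1)\to0 .
\]
The processes $\psi$ are dense in ${\cal H}$, so $H\theta\to0$ weakly in ${\cal H}$. The same holds for $H\theta'$. Stochastic integration is a bounded linear map from ${\cal H}$ to $L^2(P)$, and hence
\[
{\cal E}(2\pi)=1+\ii\int H\theta\,dZ+\ii\int H\theta'\,dW\to1\quad\text{weakly in }L^2(P).
\]
For every bounded random variable $F$, it follows that
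\[
E\big[Fe^{\ii\Theta(2\pi)}\big]=E\big[Fe^{-\Sigma/2}{\cal E}(2\pi)\big]+o(1)\to E\big[Fe^{-\Sigma/2}\big].
\]
Thus $(U,V)$ converges stably to a pair which, given ${\cal F}$, consists of independent centered normal variables with variances $\Sigma_U$ and $\Sigma_V$.

\subsection{Proof of Theorems \ref{main} and \ref{corrected}}

By (\ref{dec}), (\ref{bias}) and (\ref{rem}),
\begin{equation}\label{final}
\Delta^{-1/4}\Big(\widehat\gamma^2_{n,N,M}-\frac1{2\pi}\int\gamma^2dt-\frac{J^2}{2\pi}-(K_n-K)\int\sigma^4dt\Big)=\frac{U-JV}\pi+o_1(1).
\end{equation}
Since $J$ is ${\cal F}$-measurable, the right side converges stably to ${\cal N}(0,(\Sigma_U+J^2\Sigma_V)/\pi^2)$. The values of $G_0,G_1,G_2$ give
\[
\frac{\Sigma_U}{\pi^2}=\frac1{\pi^2}\int\big(G_0\gamma^4+4\kappa G_1\gamma^2\sigma^4+4\kappa^2G_2\sigma^8\big)dt=\frac1{2\pi}\int\Lambda\,dt,\qquad
\frac{\Gamma_0}{\pi^2}=\frac{\Lambda_\partial}{2\pi}.
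\]
This proves Theorem \ref{main}.

By (\ref{lin}), (\ref{drift}) and (\ref{rem}), $\widehat J_{n,N,M}=J-\Delta^{1/4}V+o_1(\Delta^{1/4})$. Hence $\Delta^{-1/4}(\widehat J^{\,2}_{n,N,M}-J^2)/(2\pi)+JV/\pi\to0$ in probability. So replacing $J^2$ by $\widehat J^{\,2}_{n,N,M}$ on the left of (\ref{final}) leaves $U/\pi$ on the right, up to a term that vanishes in probability. This proves Theorem \ref{corrected}. \qed

\section{Appendix B: two lemmas on the Dirichlet and Fej\'er kernels}

Both lemmas assume (\ref{freq}). We write $d(u)$ for the distance from $u$ to $2\pi\mathbb Z$.

\begin{Lemma}\label{dir}
(i) We have
\[
|D(t,s)|\le\frac{C\Delta}{\Delta+d(t-s)},\qquad
\int\!\!\int_0^tD(t,s)^2\,ds\,dt\le C\Delta,\qquad
\int_h^{2\pi}\!\!\int_0^{t-h}D(t,s)^2\,ds\,dt\le\frac{C\Delta^2}h .
\]
(ii) For $\ell\le t\le2\pi$, with $\chi(t)=\{t/\Delta\}-1/2$,
\[
\frac1\Delta\int_{t-\ell}^tD(t,s)^2\,ds=\frac{\kappa_n}2+\chi(t)+O(\Delta^{1/3}).
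\]
\end{Lemma}
\begin{proof}
(i) A geometric sum gives $|D_N(x)|\le\min\{1,\pi/((2N+1)d(x))\}$, and $\varphi(t)-\varphi(s)$ is within $\Delta$ of $t-s$. This gives the first bound, and the second follows by integration. The third integral is at most
\[
C\Delta^2\int_h^{2\pi}\frac{2\pi-u}{(\Delta+d(u))^2}\,du\le C\Delta^2\Big(\frac1h+\log n\Big)\le\frac{C\Delta^2}h .
\]
(ii) Let $a:=(2N+1)/n$ and $r:=\{a\}$. Of the residue classes modulo $n$, exactly $rn$ contain $[a]+1$ of the integers $-N,\dots,N$, and the others contain $[a]$ of them. By the discrete Parseval identity,
\[
\sum_{m=0}^{n-1}D_N(t_m)^2=\frac{r([a]+1)^2+(1-r)[a]^2}{a^2}=1+\frac{r(1-r)}{a^2}=\kappa_n .
\]
Also $D_N(0)=1$, and $|D_N(t_m)|=|D_N(t_{n-m})|\le C/m$ for $1\le m\le n/2$. Splitting the integral into cells, we get
\[
\frac1\Delta\int_{t-\ell}^tD(t,s)^2ds=\{t/\Delta\}+\sum_{1\le m\le\ell/\Delta}D_N(t_m)^2+O(\Delta/\ell)=\{t/\Delta\}+\frac{\kappa_n-1}2+O(\Delta/\ell),
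\]
and $\Delta/\ell=\Delta^{1/3}$.
\end{proof}

The functions $g_0,g_1,g_2$ are multiples of the Fej\'er kernel and of its first two derivatives.

\begin{Lemma}\label{fej}
Let $j\in\{0,1,2\}$.

(i) We have $g_j^2\le CM$, $\int g_j^2\le C$, $\int|g_j'|^2\le CM^2$ and $\int|g_j|\to0$.

(ii) We have $\int_h^{2\pi-h}g_j^2\to0$ and $\int_0^hg_j^2=\int_{2\pi-h}^{2\pi}g_j^2\to G_j$, where
\[
G_0=\frac{2\pi}{3c_M},\qquad G_1=\frac{\pi c_M}{15},\qquad G_2=\frac{2\pi c_M^3}{105}.
\]
\end{Lemma}
\begin{proof}
Up to a common factor of order $M^{-1/2}$, the coefficients of $g_j$ are the values of $x^j(1-|x|)^+$ at $x=k/(M+1)$. Their absolute sum is therefore at most $CM^{1/2}$, which bounds $|g_j(u)|$. Their total variation is at most $CM^{-1/2}$, which bounds $|(1-e^{-\ii u})g_j(u)|$. Hence
\[
|g_j(u)|\le\frac{CM^{1/2}}{1+M\,d(u)} .
\]
Moreover, $\int|g_j'|^2\le M^2\int g_j^2$ by Parseval's identity. This proves (i) and, as $Mh\to\infty$, the first limit in (ii). Finally, $g_j^2$ is even and periodic, so Parseval's identity and a Riemann sum give
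\[
\int_0^\pi g_j^2=\pi\Delta^{-1/2}\sum w_k^2x_k^{2j}\to\pi c_M^{2j-1}\int_{-1}^1(1-|x|)^2x^{2j}dx .
\]
The last integral equals $2/3$, $1/15$ and $2/105$ for $j=0,1,2$.
\end{proof}

\end{document}
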